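# Covariance Estimation with Fixed Pilots: A Sharp Large-Array User Threshold for Randomly Oriented Low-Rank Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many uplink users can have their channel covariances learned by maximum likelihood (ML) from fixed or periodic pilots. With one pilot matrix of length $L$, linear identifiability stops at $L^2$ users. We show that the positivity constraint of ML goes further, and determine exactly how far. The covariances are assumed to have independent uniformly random ranges of relative dimension $\rho$, with nonzero eigenvalues in a fixed positive interval. The numbers of samples, antennas and users tend to infinity in that order. For one Haar pilot matrix, the normalized error of all ML solutions vanishes below $L^2/\psi(\rho)$ users, and some ML solutions keep a positive error above. The function $\psi$ is explicit, and $\psi(\rho)\sim6\rho$ for small $\rho$. The same law holds for every deterministic design satisfying a delocalization condition. No fixed pilots and no estimator are consistent for generic covariances of the same rank beyond three times this number of users.**

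## I. Introduction

Spatial covariance matrices let a Massive MIMO base station separate users whose pilots interfere, but they must first be learned from those same pilots. Decurninge and Guillaud [1] treat this task as ML estimation from projected data, over positive semidefinite matrices. Their consistency analysis requires the pilot matrices to span all user directions over time, and they recommend varying the allocation. We study what their estimator achieves when this requirement fails, and in particular when the pilots never change.

The existing answers come from counting equations. With $K$ users, $L$ orthogonal sequences and $M$ allocations, identifying arbitrary covariances requires $M\ge (K-1)/(L-1)$ [2]. For one non-orthogonal pilot matrix, the count gives $K\le L^2$. This quadratic law also governs the number of active users in support recovery and activity detection, where each user has one unknown variance [3], [4]. Low rank helps in a different problem: when covariances of rank $r$ on $N$ antennas are *known*, the count for identifying the instantaneous channels becomes $K\le LN/r$ [5].

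In this article, we show that the two gains combine for randomly oriented covariances on large arrays. The threshold is $L^2/\psi(r/N)$ users, which is about $L^2N/(6r)$ for small $r/N$. The estimator needs neither the rank nor a penalty.

The curve $\psi$ is not new. It is the positive semidefinite phase transition curve for Gaussian measurements described by Donoho, Gavish and Montanari [6]; see [7] for the general theory, and [8] for positivity as a substitute for regularization. Low-rank demixing has likewise been analyzed for random operators that mix the entries of each matrix [9], [10]. Those results do not cover pilots. Here entry $(i,j)$ of a measurement involves only entry $(i,j)$ of each covariance, and all $N^2$ entries share the same coefficients, which may be deterministic. Our contribution is to prove both sides of the transition for this operator.

The proof builds explicit certificates from free projections. It borrows tree expansions from the universality theory of message passing [11], [12], the removal of linear terms from [13], and the principle that small contractions produce semicircular behavior from [14]. An interpolation step on words then makes the limiting certificate exact for every user.

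Section II sets up the model, and Section III states the threshold. Section IV applies it to two pilot schemes, and Section V evaluates it. The longer proofs are in the appendices.

## II. Problem Statement

User $k$ sends a unit-norm pilot $p_{k,t}\in\mathbb C^L$ at time $t$. The pilots have period $M$, so fixed pilots correspond to $M=1$. The base station observes

$$y_t=\sum_{k=1}^Kp_{k,t}\otimes h_{k,t}+n_t,\qquad t=1,\dots,T,$$

where the $h_{k,t}\sim\mathcal{CN}(0,R_k)$ in $\mathbb C^N$ and the $n_t\sim\mathcal{CN}(0,\sigma^2I)$ are independent, and $\sigma^2>0$ is known. The covariance of $y_t$ is

$$\Sigma_t(R)=\sum_kp_{k,t}p_{k,t}^H\otimes R_k+\sigma^2I .$$

As in [1], an ML solution $\hat R$ minimizes

$$\mathcal L_T(R')=\sum_{t=1}^T\log\det\Sigma_t(R')+y_t^H\Sigma_t(R')^{-1}y_t$$

over tuples with all $R'_k\succeq0$. We define the *contamination floor* as

$$e_N=\limsup_{T\to\infty}\ \max_{\hat R}\ \frac1{KN}\sum_k\|\hat R_k-R_k\|_F^2,$$

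where the maximum is over all ML solutions.

**Covariance model.** The ranges of $R_1,\dots,R_K$ are independent uniformly distributed subspaces of dimension $r$, with $r/N\to\rho\in(0,1)$. Almost surely (a.s.), for large $N$, the nonzero eigenvalues lie in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$. This includes the Wishart model of [1], scaled by $1/N$. We write $\beta=1-\rho$.

**Pilot space.** Let

$$\mathcal E=\operatorname{span}\{(p_{k,t}^HBp_{k,t})_{k\le K}:\ B=B^H,\ t\le M\}\subset\mathbb R^K .$$

Let $d$ be its dimension and $G$ the orthogonal projector onto it. A $K\times K$ matrix acts on tuples by $(GX)_k=\sum_jG_{kj}X_j$. The tuples that give the same observation law as $R$ form the set

$$\mathcal F=\{R':\ R'_k\succeq0\text{ for all }k,\quad G(R'-R)=0\}.$$

Since $\mathcal E$ contains the all-ones vector, $\sum_kR'_k=\sum_kR_k$ on $\mathcal F$. In particular, the total nuclear norm is constant on $\mathcal F$ and cannot resolve any ambiguity.

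## III. Threshold of the ML Covariance Estimator

### A. The threshold function

Let $\nu$ be the centered semicircle law of variance $\beta$, and set

$$\psi(\rho)=\min_{\lambda\ge0}\Big\{2\rho-\rho^2+\rho\lambda^2+\beta\int(x-\lambda)_+^2\,d\nu(x)\Big\}.\tag{1}$$

Testing $\lambda=0$ and $\lambda=2\sqrt\beta$ gives

$$\psi(\rho)<1,\qquad 2\rho-\rho^2<\psi(\rho)\le6\rho-5\rho^2\le3(2\rho-\rho^2).\tag{2}$$

As $\rho\to0$, the integral at the minimizer tends to zero by (2). This forces $\liminf\lambda\ge2$, and hence $\psi(\rho)\sim6\rho$.

### B. Main result

**Definition.** A sequence of real $K\times K$ orthogonal projectors $G$, with $K\to\infty$, is *delocalized with density* $\delta\in(0,1)$ if

$$\max_k|G_{kk}-\delta|\to0\qquad\text{and}\qquad\lim_{\epsilon\to0}\limsup_{K\to\infty}\eta_K(\epsilon)=0,$$

where $\eta_K(\epsilon)=\max\{\sum_{j\in J}G_{kj}^2:\ |J|\le\epsilon K,\ k\notin J\}$.

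Thus $d/K\to\delta$, and no user's interference is concentrated on a small group of other users.

**Theorem 1.** *Assume the covariance model of Section II, and a sequence of pilot designs whose projectors are delocalized with density $\delta$.*

1. *If $\delta>\psi(\rho)$, then for each sufficiently large $K$, $e_N\to0$ a.s. as $N\to\infty$.*
2. *If $\delta<\psi(\rho)$, there is $c>0$ such that for each sufficiently large $K$, $\liminf_Ne_N\ge c$ a.s. More precisely, for large $N$, some ML solutions converge to a tuple $R'$ with $\|R'_k-R_k\|_F^2\ge cN$ for every user $k$.*

The proof is in Appendix A.

### C. Large-sample behavior of the likelihood

The following lemma reduces Theorem 1 to the geometry of $\mathcal F$. It also covers local minimizers, which matter for expectation-maximization algorithms.

**Lemma 1.** *Fix $N$, $R$ and the pilots. Almost surely, as $T\to\infty$, the ML solutions stay bounded, and every limit point of local minimizers of $\mathcal L_T$ lies in $\mathcal F$. Every positive definite tuple in $\mathcal F$ is a limit of ML solutions.*

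*Proof:* The $M$ sample covariances converge a.s., so $\mathcal L_T/T$ and its gradient converge locally uniformly. We have $\Sigma_t(R')\succeq\sigma^2I$ and $\operatorname{Tr}\Sigma_t(R')\ge\sum_k\operatorname{Tr}R'_k$. The log-determinant is therefore coercive, so minimizers exist and stay bounded.

At a local minimizer, the derivative towards $R$ is nonnegative. At a limit point $R'$, the limiting derivative is

$$-\frac1M\sum_{t\le M}\big\|\Sigma_t(R')^{-1/2}\big(\Sigma_t(R)-\Sigma_t(R')\big)\Sigma_t(R')^{-1/2}\big\|_F^2 .$$

Hence $R'\in\mathcal F$.

Finally, let $R'\in\mathcal F$ be positive definite. The tuple $R'+G(\hat R-R)$ has the same likelihood as $\hat R$ and converges to $R'$, so it is eventually an ML solution. ■

### D. A limit for all estimators

**Proposition 1.** *For any periodic pilots with $K(2Nr-r^2)>dN^2$, the rank-$r$ tuples at which a given estimator is consistent form a null set.*

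*Proof:* These tuples form a connected manifold of dimension $K(2Nr-r^2)$. The analytic map $R\mapsto GR$ has constant rank, at most $dN^2$, on an open subset of full measure. There it is locally a coordinate projection with fibers of positive dimension. An estimator is consistent at no more than one point of each fiber, and Fubini's theorem concludes. ■

By (2), even an estimator that knows the rank gains at most a factor of three over the threshold of Theorem 1.

## IV. Application to Uplink Pilot Schemes

### A. One non-orthogonal pilot matrix

Each user draws one independent uniform unit vector of $\mathbb C^L$ and keeps it forever. This is the pilot distribution simulated in [1], frozen in time. Let $L\to\infty$ with $K/L^2\to\kappa>1$.

### B. Orthogonal pilots with reuse

Fix $L\ge2$ orthonormal sequences. In each of $M$ slots, each user picks one independently and uniformly. The schedule then repeats. Let $M\to\infty$ with $K/(M(L-1))\to\kappa>1$.

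### C. Common threshold

In both schemes, the pilots violate the spanning hypothesis of [1], and the linear equations for the covariances are underdetermined.

**Corollary 1.** *Assume the covariance model of Section II. In either scheme, with probability tending to one over the pilots, conclusion 1 of Theorem 1 holds if $\kappa<1/\psi(\rho)$, and conclusion 2 holds for some $c>0$ if $\kappa>1/\psi(\rho)$.*

The proof is in Appendix E. For orthogonal pilots, the number of allocations required by the rank condition of [2] is thus multiplied by $\psi(\rho)$ in this model.

## V. Numerical Values

The table gives the number of users per dimension of $\mathcal E$, which is $K/L^2$ for fixed pilots. The entries are rounded evaluations of the asymptotic formulas, not simulations. The ratio $10/64$ is the one used in [1].

| $\rho$ | Linear identifiability | ML threshold $1/\psi(\rho)$ | Bound of Proposition 1 |
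|---|---|---|---|
| 1/2 | 1 | 1.2 | 1.3 |
| 10/64 | 1 | 2.3 | 3.5 |
| 1/20 | 1 | 5.4 | 10.3 |
| 1/100 | 1 | 21.6 | 50.3 |

## VI. Conclusion

For randomly oriented low-rank channels and delocalized pilots, ML removes covariance contamination in the large-array limit up to $d/\psi(\rho)$ users, and fails beyond. Time variation of the pilots is not needed for this. We give no rates in $T$ or $N$, and we do not claim that the floor is exactly zero at finite $N$. Covariances with a common eigenbasis are outside the model.

## Appendix A: Proof of Theorem 1

### A. The large-array limit

Let $(\mathcal A,\tau)$ be the $C^*$-algebra with faithful trace generated by free projections $\pi_1,\dots,\pi_K$ of trace $\rho$. Put $q_k=1-\pi_k$. Let $\Pi_k$ be the projector onto the range of $R_k$, and $\Pi_k^\perp=I-\Pi_k$.

We use strong asymptotic freeness ([15, Thm. 1.4], with [16, Prop. 7.3] for matrix coefficients):

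> **(SF)** For fixed $K$, a.s., $\|f(\Pi_1,\dots,\Pi_K)\|\to\|f(\pi_1,\dots,\pi_K)\|$ for every noncommutative polynomial $f$ with scalar or fixed-size matrix coefficients.

In particular, for self-adjoint $f$, $f(\pi)\succeq0$ implies $f(\Pi)\succeq-o(1)I$.

Set $\xi_k=(\pi_k-\rho)/\sqrt{\rho\beta}$, $\vartheta=\sqrt{\rho/\beta}$ and $\gamma=(1-2\rho)/\sqrt{\rho\beta}$. Then

$$\xi_k^2=1+\gamma\xi_k,\qquad q_k=\beta(1-\vartheta\xi_k),\qquad \xi_kq_k=-\vartheta q_k .$$

A word $w$ in the letters $1,\dots,K$ is *reduced* if adjacent letters differ. Its reversal is $\bar w$. By freeness, the products $\xi_w$ over reduced words form an orthonormal basis of $L^2(\mathcal A)$.

A *tensor* $x$ is a function on words. We write

$$W(x)=\sum_{w\text{ reduced}}x(w)\xi_w,\qquad |x|_z^2=\sum_wz^{|w|}|x(w)|^2,\qquad |x|=|x|_1,$$

and identify elements of $L^2(\mathcal A)$ with their coefficients.

Let $x,y$ be supported on reduced words of lengths $n,n'$. Repeated use of $\xi_k^2=1+\gamma\xi_k$ gives

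$$W(x)W(y)=\sum_{i=0}^{\min(n,n')}W(x\frown_iy)+\gamma\sum_{i=1}^{\min(n,n')}W(x\star_iy),\tag{3}$$

where, for $|u|=n-i$ and a letter $j$,

$$(x\frown_iy)(uv)=\sum_{|w|=i}x(uw)y(\bar wv),\qquad(x\star_iy)(ujv)=(x\frown_{i-1}y)(ujjv).$$

As a map of $y$, each contraction has norm at most $|x|$ and shifts length by a constant. This yields the Haagerup-type inequality $\|W(x)\|\le(1+|\gamma|)(n+1)|x|$, as in [17]. Summing over lengths gives

$$\|A\|\le C_z|A|_z\quad\text{for }z>1,\text{ with }C_z\text{ independent of }K.\tag{4}$$

### B. Three lemmas

Let $\pi$ be a projection of trace $\rho$, with associated $q$ and $\xi$. Let $s$ be a standard semicircular variable free from $\pi$. A *pattern* $\alpha$ is a word in $\{\bullet,s\}$ with no two adjacent $\bullet$. Define

$$B_\emptyset=1,\qquad B_{\bullet\alpha}=\xi B_\alpha,\qquad B_{s\alpha}=sB_\alpha-\mathbf 1\{\alpha=s\alpha'\}B_{\alpha'}.\tag{5}$$

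These are the alternating products of $\xi$ and Chebyshev polynomials of $s$. They form an orthonormal basis of the polynomials in $(\pi,s)$. For $F=\sum f_\alpha B_\alpha$ with real coefficients, put

$$\mathcal D(F)=\sum_\alpha n(\alpha)f_\alpha^2,$$

where $n(\alpha)$ counts the letters $s$.

The first lemma realizes a prescribed nonlinear function inside the range of any delocalized projector.

**Lemma 2.** *Let $Q$ be delocalized with density $\theta$, and let $a\in\mathbb R$ and $b>0$. Let $F$ be a real self-adjoint polynomial, orthogonal to $1$ and $s$, with*

$$\mathcal D(F)<\tau(F^2)=\frac{\theta}{1-\theta}\,b^2 .$$

*There is $z>1$ with the following property. For each $\epsilon>0$ and all large $K$, there are self-adjoint polynomials $Y_k,E_k\in\mathcal A$ such that $QY=Y$, $\max_k\|Y_k\|\le C_\epsilon$, and every $k$ satisfies*

$$|Y_k-bE_k-F(\pi_k,E_k)|_z\le\epsilon\qquad\text{or}\qquad|Y_k-a\xi_k|_z\le\epsilon .$$

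The second lemma supplies the function. From now on, $\lambda$ is the minimizer in (1).

**Lemma 3.** *If $\delta\ne\psi(\rho)$, there are $\Lambda>\lambda$ and a real polynomial $\varphi$, with $\varphi(x)\le\min(x,\lambda)$ on $\mathbb R$, such that the decomposition*

$$\Psi:=\Lambda\pi+q\varphi(qsq)q=m+bs+F,\qquad F\perp1,s,$$

*has $m>0$, $0<b<1$, and*

$$\mathcal D(F)<\tau(F^2)=\begin{cases}\frac{\delta}{1-\delta}\,b^2&\text{if }\delta>\psi(\rho),\\[2pt] \frac{1-\delta}{\delta}\,(1-b)^2&\text{if }\delta<\psi(\rho).\end{cases}\tag{6}$$

The third lemma removes approximation errors exactly.

**Lemma 4.** *Let $G$ be delocalized with density $\delta>2\rho-\rho^2$. There are $z_0>1$ and $C$ such that the following holds for large $K$ and $1\le z\le z_0$. For each tuple $\Delta$ with all $|\Delta_k|_z$ finite, there is $V$ with*

$$GV=V,\qquad V_k-\Delta_k=q_k(V_k-\Delta_k)q_k,\qquad\max_k|V_k|_z\le C\max_k|\Delta_k|_z .$$

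### C. The case $\delta>\psi(\rho)$

*Certificate.* Take $\Psi$ from Lemma 3. Apply Lemma 2 with $Q=G$ and $a=(\Lambda-m)\vartheta$, decreasing $z$ so that $z\le z_0$. Then $\Lambda-m-Y_k=Z_k^\circ+\Delta_k$, where $|\Delta_k|_z\le\epsilon$ and

$$Z_k^\circ=q_k\big(\Lambda-\varphi(q_kE_kq_k)\big)q_k\qquad\text{or}\qquad Z_k^\circ=(\Lambda-m)q_k/\beta .$$

Since $\varphi\le\lambda$ and $m\le\rho\Lambda+\beta\lambda$, both expressions dominate $(\Lambda-\lambda)q_k$.

Lemma 4 applies by (2). Replace its output $V$ by its self-adjoint part, and put $Z_k=\Lambda-m-Y_k-V_k$. Recall that $\mathcal E$ contains the constants. For a small $\epsilon$ independent of $K$, (4) gives

$$GZ=Z,\qquad Z_k=q_kZ_kq_k\succeq c_0q_k,\qquad c_0=(\Lambda-\lambda)/2 .$$

*Error outside the true ranges.* Fix such a $K$, and let $\zeta>0$. Truncate $Z$ at a large word length and substitute $\Pi_k$ for $\pi_k$. By (4) and (SF), for large $N$ we get Hermitian matrices with

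$$G\tilde Z=\tilde Z,\qquad\tilde Z_k\succeq c_0\Pi_k^\perp-\zeta I,\qquad\|\tilde Z_k\Pi_k\|\le\zeta .$$

Let $R'\in\mathcal F$ and $X=R'-R$. Then $\sum_k\operatorname{Tr}(\tilde Z_kX_k)=0$, so

$$c_0\sum_k\operatorname{Tr}(\Pi_k^\perp R'_k)\le2\zeta K\ell_+N .$$

Moreover $R'_k\preceq\sum_jR_j\preceq K\ell_+I$, which gives $\|\Pi_k^\perp X_k\|_F^2\le K\ell_+\operatorname{Tr}(\Pi_k^\perp R'_k)$. As $\zeta$ is arbitrary,

$$\sup_{R'\in\mathcal F}\sum_k\|\Pi_k^\perp X_k\|_F^2=o(N).\tag{7}$$

*Remaining error.* Let $A\in L^2(\mathcal A)^K$ satisfy $GA=0$. Apply Lemma 4 with $z=1$ and $\Delta_k=\pi_kA_k$. Then $\pi_kV_k=\pi_kA_k$, and

$$0=\sum_k\langle V_k,A_k\rangle=\sum_k|\pi_kA_k|^2+\sum_k\langle V_k,q_kA_k\rangle .$$

Cauchy–Schwarz gives $\sum_k|\pi_kA_k|^2\le C_K\sum_k|q_kA_k|^2$. Hence, for some $c_K>0$,

$$(I-G)\operatorname{diag}(q_k)(I-G)\succeq c_K(I-G)\quad\text{in }M_K(\mathcal A).$$

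By (SF), for large $N$, every matrix tuple with $GX=0$ satisfies

$$\sum_k\|\Pi_k^\perp X_k\|_F^2\ge\frac{c_K}2\sum_k\|X_k\|_F^2 .$$

Together with (7) and Lemma 1, this proves conclusion 1.

### D. The case $\delta<\psi(\rho)$

The projector $Q=I-G$ is delocalized with density $1-\delta$. Take $\Psi$ from Lemma 3, and apply Lemma 2 to $-F$ and $1-b$, with $a=-m/\vartheta$. Each $Y_k$ is then close to $E_k-\Psi(\pi_k,E_k)+m$ or to $a\xi_k$. Since $\varphi(x)\le x$, the compression of either expression by $q_k$ dominates $mq_k$.

Fix $\epsilon$ small, and let $X_k$ be $Y_k$ evaluated at $\Pi_1,\dots,\Pi_K$. By (4) and (SF), for large $K$ and then large $N$,

$$GX=0,\qquad\Pi_k^\perp X_k\Pi_k^\perp\succeq\tfrac m2\Pi_k^\perp,\qquad\|X_k\|\le C,$$

with $C$ independent of $K$ and $N$. Choose $t>0$ with $(\ell_--tC)m/2>tC^2$. A Schur complement shows that $R_k+tX_k\succ0$. Also $\|tX_k\|_F^2\ge t^2m^2(N-r)/4$ for every $k$. Lemma 1 now gives conclusion 2. ■

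## Appendix B: Proof of Lemma 2

Put $D=(Q-\theta I)/\sqrt{\theta(1-\theta)}$. Its operator norm is bounded, its entries are uniformly $o(1)$, and

$$D^2=I+\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}D,\qquad \theta^{-1}Q=I+\sqrt{\frac{1-\theta}\theta}\,D.\tag{8}$$

### A. Tensors indexed by trees

We define strings and nodes recursively. A *string* $\omega=(\omega_1,\dots,\omega_n)$ is a nonempty sequence of factors with no two adjacent $\bullet$. A *factor* is either $\bullet$ or a *node* $[\omega']$, where $\omega'$ is a previously constructed proper string. A string is *proper* unless it consists of a single node.

With $e_k$ the basis tensor of the letter $k$, define families of homogeneous tensors by

$$x_k^\bullet=e_k,\qquad x_k^\omega=x_k^{\omega_1}\otimes\dots\otimes x_k^{\omega_n},\qquad x^{[\omega]}=Dx^\omega .$$

The *degree* of a string is the word length of its tensors. Its *cuts* are the positions between its factors. All estimates below concern finitely many fixed strings as $K\to\infty$.

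**Step 1: boundedness.** Call a family $(u_k)$ *Bessel* if $|\sum_kt_ku_k|\le C|t|$ for all $t\in\mathbb R^K$. For arbitrary vectors $v_k$, such a family satisfies

$$\Big|\sum_ku_k\otimes v_k\Big|^2\le C^2\sum_k|v_k|^2.\tag{9}$$

By (9) and the bound on $\|D\|$, every $x^\omega$ is Bessel, by induction.

**Step 2: nodes have small unfoldings.** We claim that unfolding a node tensor into a matrix, at any interior position, gives operator norm $o(1)$ uniformly in $k$. The only node of degree one is $[\bullet]$, and its entries are $o(1)$.

Consider $x_k^{[\omega]}=\sum_jD_{kj}x_j^\omega$, where $\omega$ has at least two factors. At a cut of $\omega$, the unfolding is $\sum_jD_{kj}u_jv_j^T$ with $u,v$ Bessel. Its norm is $O(\max_j|D_{kj}|)$.

At a position inside a factor, there is another factor on one side, say the left. The unfolding is then $\sum_jD_{kj}u_j\otimes A_j$, where $u$ is Bessel and $\|A_j\|=o(1)$ by induction on degree. By (9), its squared norm is at most $C\sum_jD_{kj}^2\|A_j\|^2=o(1)$. This proves the claim.

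In particular, if $u,v$ are tensors of two factors and at least one factor is a node, then

$$\sum_j|u(\cdot\,j)|^2\,|v(j\,\cdot)|^2=o(1).\tag{10}$$

**Step 3: orthonormality.** Let $\Gamma^{\omega\omega'}=[\langle x_j^\omega,x_l^{\omega'}\rangle]_{j,l}$. Call a matrix *negligible* if its squared Frobenius norm is $o(K)$. We claim that for proper strings,

$$\Gamma^{\omega\omega'}=\mathbf 1\{\omega=\omega'\}I+\text{negligible}.\tag{11}$$

Multiply by $D$ on one or both sides and use (8). This shows that (11), up to a given degree, implies the following for any two factors $\omega_1,\omega_1'$ up to that degree:

$$\Gamma^{\omega_1\omega_1'}=\mathbf 1\{\omega_1=\omega_1'\}I+\text{const}\cdot D+\text{negligible}.\tag{12}$$

We prove (11) by induction on degree. Unequal degrees and degree one are immediate. Otherwise both strings have at least two factors, all of smaller degree.

If the cuts agree, $\Gamma^{\omega\omega'}$ is an entrywise product of at least two matrices of the form (12), each with bounded entries. The entrywise products $I\circ D$ and $D\circ D$ are negligible, so (11) follows.

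If the cuts differ, we may assume that a cut $i'$ of $\omega'$ lies inside a factor of $\omega$. Let $i$ be any cut of $\omega$. By reversal, assume $i<i'$. Split $x_j^\omega=u_j\otimes v_j$ at $i$, and $x_l^{\omega'}=u'_l\otimes v'_l$ at $i'$. Unfold $u'_l$ at $i$ into a matrix $U_l$, and $v_j$ at $i'$ into a matrix $V_j$. Then

$$\Gamma^{\omega\omega'}_{jl}=u_j^TU_lV_jv'_l .$$

Step 2 gives $\|V_j\|=o(1)$, and Step 1 gives $\sum_j|u_j^TU_l|^2\le C|u'_l|^2=O(1)$. So this matrix is negligible, which proves (11).

**Step 4: typical users.** The part of $x_k^\omega$ on non-reduced words tends to zero in mean square over $k$. Indeed, this property is preserved by $D$, and by tensor products because of (10).

By this fact, (11), (12) and Markov's inequality, there is a set $J$ of $o(K)$ users such that, uniformly for $k\notin J$:

- the tensors of distinct proper strings are asymptotically orthonormal;
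- so are the tensors of distinct nodes;
- all non-reduced parts have norm $o(1)$.

**Step 5: multiplication.** Fix $k\notin J$. Let $x$ be the tensor of a factor, and $y=y_1\otimes y'$ the tensor of a string with first factor $y_1$. Assume that $x$ or $y_1$ comes from a node. Writing $\bar x$ for the reversed tensor, we claim that

$$W(x)W(y)=W(x\otimes y)+\langle\bar x,y_1\rangle W(y')+o(1).\tag{13}$$

By Step 4, (3) holds up to $o(1)$. Let $n,n_1$ be the degrees of $x,y_1$. Step 2 makes $x\frown_iy$ small when $1\le i<n$, and when $i=n<n_1$. When $i=n>n_1$, its norm is at most $C|x\frown_{n_1}y_1|=o(1)$. The case $i=n=n_1$ is the second term of (13). Finally, $x\star_1y$ is small by (10), and $|x\star_iy|\le|x\frown_{i-1}y|=o(1)$ for $i\ge2$.

Degrees are bounded, so the error in (13) is small in every $|\cdot|_z$, and in operator norm by (4).

### B. A fixed point

Give formal real combinations of strings the inner product $\langle\cdot,\cdot\rangle_z$ in which distinct strings are orthogonal and $|\omega|_z^2=z^{\deg\omega}$. Extend $x^\omega$ and $[\omega]$ linearly.

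For a finite combination $g$ of nodes, form $F\{g\}$ by substituting $g$ for each letter $s$ in $\sum f_\alpha\alpha$ and expanding. Since $F\perp1,s$, this is a combination of proper strings. Moreover,

$$\langle F\{g\},F\{g'\}\rangle_z=\tau(F^2)\,\Phi_z(\langle g,g'\rangle_z),\qquad\Phi_z(u)=\sum_\alpha\frac{f_\alpha^2}{\tau(F^2)}z^{|\alpha|-n(\alpha)}u^{n(\alpha)}.\tag{14}$$

Set $g_0=0$ and $g_{t+1}=[F\{g_t\}]/\sqrt{\tau(F^2)}$. By (14),

$$|g_t|_z^2=\langle g_{t+1},g_t\rangle_z=\Phi_z^{\circ t}(0).$$

The function $\Phi_1$ is nondecreasing and convex on $[0,\infty)$, with $\Phi_1(1)=1$ and $\Phi_1'(1)=\mathcal D(F)/\tau(F^2)<1$. Therefore $|g_t|\to1$, and $\Phi_1(u)<u$ for some $u>1$. Fix $z>1$ such that $\Phi_z(u)<u$ as well. Then $|g_t|_z^2$ is nondecreasing and bounded, so $|g_{t+1}-g_t|_z\to0$.

Using (14) again, fix $t$ such that $g=g_t/|g_t|$ satisfies

$$b|g_{t+1}-g|_z+|F\{g_t\}-F\{g\}|_z\le\epsilon/2.\tag{15}$$

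Define $E_k=W(x_k^g)$ and $y=\theta^{-1}Qx^{F\{g_t\}}$. By (8) and the hypothesis on $\tau(F^2)$,

$$y=x^{F\{g_t\}}+bx^{g_{t+1}} .$$

All these tensors are real and invariant under reversal, because $F$ is real and self-adjoint. Their images under $W$ are thus self-adjoint.

Take $J$ from Step 4 for all the strings involved and their substrings. For $k\notin J$ we have $|x_k^g|\to1$ and $\langle x_k^g,e_k\rangle\to0$. Hence (13) reproduces the recursion (5), with $(\xi_k,E_k)$ in place of $(\xi,s)$. It follows that

$$W(x_k^{F\{g\}})=F(\pi_k,E_k)+o(1).$$

With (15) and Step 4, this gives

$$|W(y_k)-bE_k-F(\pi_k,E_k)|_z\le\epsilon/2+o(1)\qquad\text{uniformly for }k\notin J.$$

### C. The exceptional users

The family $v_k=(ae_k-y_k)\mathbf 1\{k\in J\}$ is Bessel and has bounded degree. By delocalization, uniformly in $k$,

$$|\theta^{-1}(Qv)_k-v_k|_z\le C|Q_{kk}-\theta|+C\sqrt{\eta_K(|J|/K)}=o(1).$$

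Put $Y_k=W\big(y_k+\theta^{-1}(Qv)_k\big)$. Then $QY=Y$. The first alternative of the lemma holds outside $J$, and the second holds on $J$. The norm bound follows from Step 1 and (4). ■

## Appendix C: Proof of Lemma 3

We use the standard fact that $qsq$ has law $\nu$ in the corner algebra with trace $\tau/\beta$.

*The clipped function.* First take $\Lambda=\lambda$ and $\varphi_0(x)=\min(x,\lambda)$, and use the subscript $0$ for the resulting quantities. Stationarity in (1) reads $\rho\lambda=\beta\int(x-\lambda)_+d\nu$. It gives $m_0=0$ and

$$\tau\big((s-\Psi_0)\Psi_0\big)=-\rho\lambda^2+\beta\lambda\int(x-\lambda)_+d\nu=0 .$$

Direct expansion gives $\tau((s-\Psi_0)^2)=\psi(\rho)$. Hence

$$b_0=\tau(\Psi_0^2)=1-\psi(\rho),\qquad\tau(F_0^2)=b_0(1-b_0).$$

In both cases of (6), the right-hand side at $b=b_0$ strictly exceeds $b_0(1-b_0)$.

*Polynomial approximation.* Choose a polynomial $\varphi_1$ with $|\varphi_1-\varphi_0|\le\epsilon$ and $0<\varphi_1'<1$ on $[-4,4]$. Set $\varphi=\varphi_1-\epsilon-(x/3)^{2n}$ with $n$ large. Then $\varphi\le\varphi_0$ on $\mathbb R$, while $|\varphi-\varphi_0|\le3\epsilon$ and $0\le\varphi'\le1$ on $[-2,2]$.

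*Bound on $\mathcal D$.* Expand the product $qsq\cdots sq$ with $n$ letters $s$ into patterns, using $q=\beta(1-\vartheta\xi)$. Replace each pattern $\alpha$ by $B_\alpha$, and call the result $H_n$. By (5),

$$qsq\,H_n=H_{n+1}+\beta H_{n-1},\qquad H_0=q,\quad H_{-1}=0 .$$

So if $U_n$ is the $n$th orthonormal polynomial of $\nu$, then $qU_n(qsq)q$ involves only patterns with $n(\alpha)=n$.

Write $\varphi=\sum c_nU_n$, and let $\varphi^{[1]}(x,y)$ be its divided difference. The divided difference of $U_n$ is $\beta^{-1/2}\sum_{i+j=n-1}U_i(x)U_j(y)$. Since $0\le\varphi^{[1]}\le1$ on the support of $\nu\otimes\nu$,

$$\mathcal D(\Psi)=\beta\sum_nnc_n^2=\beta^2\iint(\varphi^{[1]})^2d\nu\,d\nu\le\beta^2\iint\varphi^{[1]}d\nu\,d\nu=\beta^{3/2}c_1=b .$$

Thus $\mathcal D(F)\le b(1-b)$, which is below the right-hand side of (6) for small $\epsilon$.

*Choice of $\Lambda$.* Neither $b$ nor $\mathcal D(F)$ depends on $\Lambda$, whereas $\tau(F^2)$ is quadratic in $\Lambda$ with leading coefficient $\rho\beta$. For $\varphi_0$, the equality in (6) therefore has a simple root $\Lambda_0>\lambda$. For small $\epsilon$, it has a root $\Lambda$ near $\Lambda_0$. As $\epsilon\to0$, we have $m\to\rho(\Lambda_0-\lambda)>0$ and $b\to b_0\in(0,1)$. ■

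## Appendix D: Proof of Lemma 4

Normalize so that $\max_k|\Delta_k|_z=1$. Let $\partial w$ be the set of end letters of a reduced word $w$. Since $q_k=\beta(1-\vartheta\xi_k)$, an element $A$ satisfies $A=q_kAq_k$ provided that

$$A(k)=-\vartheta A(\emptyset),\qquad A(ku)=A(uk)=-\vartheta A(u),\qquad A(kuk)=\vartheta^2A(u)\tag{16}$$

for all nonempty reduced $u$ with $k\notin\partial u$.

*Construction.* We define the vectors $V(w)=(V_k(w))_k$ by induction on length, starting from $V(\emptyset)=0$. Imposing (16) on $V_k-\Delta_k$ prescribes $V_k(w)$ exactly once for each $k\in\partial w$, in terms of shorter words. With $e=\partial w$, extend these one or two values by

$$V(w)=G_{\cdot e}G_{ee}^{-1}V_e(w).\tag{17}$$

This is possible because $G_{ee}=\delta I+o(1)$ uniformly. Clearly $GV=V$.

It remains to bound $V$. Restrict to words of length at most $n$. Let $\mu_k$ and $\mu'_k$ be the sums of $z^{|w|}|V_k(w)|^2$ over words with $k\in\partial w$ and $k\notin\partial w$, respectively. By (16),

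$$\sqrt{\mu_k}\le\sqrt{\chi\mu'_k}+\sqrt\chi+1,\qquad\chi=2z\vartheta^2+z^2\vartheta^4.\tag{18}$$

*Average bound.* Equation (17) gives

$$|V(w)|^2=V_e(w)^HG_{ee}^{-1}V_e(w)\le(\delta^{-1}+o(1))|V_e(w)|^2 .$$

Hence $\sum_k\mu'_k\le(\delta^{-1}-1+o(1))\sum_k\mu_k$. At $z=1$ we have $\chi=\beta^{-2}-1$, and the inequality $\chi(\delta^{-1}-1)<1$ is equivalent to $\delta>2\rho-\rho^2$. It persists up to some $z_0>1$. By (18) and the triangle inequality in $\ell^2$, the average $\bar\mu$ of the $\mu_k$ is bounded independently of $K$ and $n$.

*Uniform bound.* Let $S_{kj}=G_{kj}^2\mathbf 1\{k\ne j\}$. Its row sums are at most one. If $\partial w=\{j,l\}$ and $k\notin\partial w$, then (17) gives

$$|V_k(w)|^2\le C(S_{kj}+S_{kl}S_{lj})|V_j(w)|^2+C(S_{kl}+S_{kj}S_{jl})|V_l(w)|^2 .$$

If $\partial w=\{j\}$, the bound is $CS_{kj}|V_j(w)|^2$. Summing over words gives $\mu'\le C(S+S^2)\mu$ entrywise.

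At most $\epsilon K$ indices have $\mu_j>\bar\mu/\epsilon$. Therefore

$$\max_k\mu'_k\le2C\max_k(S\mu)_k\le2C\Big(\bar\mu/\epsilon+\eta_K(\epsilon)\max_k\mu_k\Big).$$

Insert this in (18), with $\epsilon$ small and $K$ large enough to absorb the last term. Then $\max_k(\mu_k+\mu'_k)$ is bounded independently of $K$ and $n$. Let $n\to\infty$. ■

## Appendix E: Proof of Corollary 1

In the two schemes, respectively, define

$$a_k=\Big(1,\sqrt{L(L+1)}\,(p_kp_k^H-I/L)\Big),\qquad a_k=\Big(1,\big(\sqrt L\,(e_{i(k,t)}-\mathbf 1/L)\big)_{t\le M}\Big),$$

where $i(k,t)$ is the index of the chosen sequence. These are i.i.d. vectors in a real Euclidean space of dimension $n=L^2$ or $n=1+M(L-1)$. The space $\mathcal E$ consists of the vectors $(\langle a_k,v\rangle)_k$, and

$$|a_k|^2=n,\qquad\mathbb E\,a_ka_k^T=I,\qquad\mathbb E\langle a_k,v\rangle^4\le C|v|^4 .$$

For the last bound, write $p_k$ as a normalized Gaussian vector in the first scheme, and use independence of the bounded blocks in the second.

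Every seminorm $f\le|\cdot|$ satisfies

$$\mathbb P\big(|f(a_k)-\mathbb Ef(a_k)|>u\sqrt n\big)\le Ce^{-cu^2\sqrt n}.\tag{19}$$

In the first scheme this is Lévy's inequality, since $p_k\mapsto a_k$ is $3\sqrt n$-Lipschitz. In the second it follows from Talagrand's convex concentration inequality for independent bounded blocks. Both are in [18]. In particular, for a positive semidefinite $A$ of bounded norm independent of $a_k$,

$$a_k^TAa_k/n=\operatorname{Tr}A/n+O(n^{-1/8})\tag{20}$$

except with probability $Ce^{-cn^{1/4}}$.

**Smallest eigenvalue.** We first show that $S=n^{-1}\sum_ja_ja_j^T$ has inverse bounded in probability whenever the sum has at least $(1+3c_1)n$ terms, for a fixed $c_1>0$.

Let $S'$ be the contribution of the first $\lceil(1+c_1)n\rceil$ terms. Fix a small $\zeta>0$, and put $t=\operatorname{Tr}(S'+\zeta I)^{-1}/n$. The Sherman–Morrison formula and (20) give, with probability tending to one,

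$$n\ge\operatorname{Tr}\big(S'(S'+\zeta I)^{-1}\big)=(1+c_1)n\Big(\frac t{1+t}+o(1)\Big).$$

So $t\le2/c_1$. The span $\mathcal B$ of the eigenvectors of $S'$ with eigenvalue below $\zeta$ thus has dimension at most $4\zeta n/c_1$.

Take $n'=\lceil c_1n\rceil$ further terms, and let $\ell(v)$ be their average of $|\langle a_j,v\rangle|$. The moment bounds give $c_2|v|\le\mathbb E\ell(v)\le|v|$. For any subspace $\mathcal V$ independent of these terms, symmetrization and contraction [19] give

$$\mathbb E\sup_{v\in\mathcal V,\,|v|\le1}|\ell(v)-\mathbb E\ell(v)|\le4\sqrt{\dim\mathcal V/n'} .$$

Hence, with probability $1-O(\sqrt\zeta)-o(1)$, we have $\ell(v)\ge c_2|v|/2$ on $\mathcal B$ and $\ell(v)\le|v|/\sqrt\zeta$ everywhere.

Let $v$ be a unit vector. If its distance to $\mathcal B$ is at least $c_2\sqrt\zeta/8$, then $v^TSv\ge c_2^2\zeta^2/64$. Otherwise $\ell(v)\ge c_2/4$, and $v^TSv\ge c_1c_2^2/16$. This proves the claim.

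**Delocalization.** Now let $S$ include all users, and put $S_k=S-a_ka_k^T/n$. Partition the users into a fixed number of small blocks, and apply the claim with each block removed. For every $\zeta>0$, this gives a constant $C_\zeta$ such that $\max_k\|S_k^{-1}\|\le C_\zeta$ with probability at least $1-\zeta-o(1)$. On this event $d=n$, and

$$G_{jk}=\frac{a_j^TS_k^{-1}a_k}{n(1+t_k)},\qquad t_k=a_k^TS_k^{-1}a_k/n .$$

By (20) and a union bound, $t_k=\operatorname{Tr}S^{-1}/n+o(1)$ uniformly. The diagonal entries of $G$ are thus asymptotically equal. Their sum is $n$, so they converge uniformly to $1/\kappa$.

For $i<K$, condition on all users except $k$, and consider the seminorm

$$f(a)=\max_{|J|=i,\ k\notin J}\Big(\frac1n\sum_{j\in J}(a_j^TS_k^{-1}a)^2\Big)^{1/2}\le|S_k^{-1/2}a| .$$

Hölder's inequality and the fourth moment bound give $\mathbb Ef(a_k)\le CC_\zeta(iK)^{1/4}$. Also $\sum_{j\in J}G_{jk}^2\le f(a_k)^2/n$. Apply (19) with $u=n^{-1/8}$, and take a union bound over $(i,k)$. We obtain $\eta_K(\epsilon)\le C'_\zeta\sqrt\epsilon+o(1)$ for all $\epsilon$.

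These estimates hold, with deterministic $o(1)$ terms, on events of probability at least $1-\zeta-o(1)$. Every sequence of designs drawn from these events is delocalized with density $1/\kappa$. For large $K$, the conclusion of Theorem 1 therefore holds for all designs in the event, since a sequence of exceptions would contradict the theorem. Letting $\zeta\to0$ ends the proof. ■
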